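\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,float,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\ep}{\varepsilon}

\title{Anderson Acceleration For Sublinearly Convergent\\ Perturbed Newton Methods: A Threshold at $r=1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anderson acceleration with adaptive $\gamma$-safeguarding has been analyzed for perturbed Newton methods that converge linearly or superlinearly. We ask what it does to those that converge sublinearly, such as the chord method and the Levenberg-Marquardt method with a fixed parameter at a simple singular root. The answer changes abruptly when the safeguarding parameter $r$ crosses $1/2$. For the chord method, whose error decays like $1/k$, the accelerated error decays like $1/k$ if $r<1/2$, like $1/k^2$ if $r=1/2$, and geometrically if $r>1/2$. We find the exact constants and the exact linear rate. For Levenberg-Marquardt, the error decays like $k^{-1/2}$ if $r<1/2$ and like $1/k$ if $r=1/2$. If $r>1/2$ and the damping is small, the local iteration count is logarithmic in the tolerance exactly when the valley leading to the root has zero curvature there. These results follow from two theorems on fixed-point iterations with one neutral direction.
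\end{abstract}

\section{Introduction}

Practical solvers for a nonlinear system $f(x)=0$ often alter the Newton step, for instance by reusing an old Jacobian or by adding damping. The resulting schemes are {\it perturbed Newton methods}, or pNMs. If the perturbations vanish quickly enough, then near a 2-regular singular root a pNM converges linearly, as Newton's method does \cite{IKS}. If they do not, convergence can be sublinear. The classical example is the chord method, whose error decays like $1/k$ \cite{DK83}.

Anderson acceleration (AA) \cite{Anderson} is a natural remedy. Dallas and Pollock \cite{DP} introduced $\gamma$-safeguarding to prove convergence of Anderson accelerated Newton at singular points, and Dallas, Pollock, and Rebholz \cite{DPR} made the safeguard adaptive. Dallas \cite{Dallas} then treated linearly convergent pNMs and superlinearly convergent iterations. The safeguard has one parameter, $r\in(0,1)$, and no value of $r$ is distinguished in that theory. Here we take up the remaining case: {\it what does the same algorithm do when the underlying method converges sublinearly?}

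Theorems \ref{thm:main} and \ref{thm:lower} address this question for fixed-point iterations with a simple eigenvalue one. Table \ref{tab} lists their consequences for the chord method and for Levenberg-Marquardt (LM) with a fixed parameter $\mu$.

\begin{table}[H]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
Method & no AA & $r<1/2$ & $r=1/2$ & $r>1/2$\\
\hline
Chord & $k^{-1}$ & $k^{-1}$ & $k^{-2}$ & linear; rate $0.819\ldots$ for $r\geq0.68$\\
LM, zero curvature & $k^{-1/2}$ & $k^{-1/2}$ & $k^{-1}$ & linear; rate $0.881\ldots$ for $r\geq0.69$\\
LM, nonzero curvature & $k^{-1/2}$ & $k^{-1/2}$ & $k^{-1}$ & halving the error takes $\gtrsim\|e_0\|^{-1/2}$ steps\\
\hline
\end{tabular}
\caption{Local decay of the error at a simple singular root. In the last column, $\mu$ is assumed small.}
\label{tab}
\end{table}

The local theory of AA for contractive maps \cite{TK,EPRX}, including the recent work \cite{QLD}, does not apply here. Rebholz and Xiao \cite{RX} discuss sublinear iterations through one-step estimates of a local order, and Jia, Shehu, and Yao \cite{JSY} study worst-case residual bounds for accelerated proximal point methods. The closest results on rates concern secant methods. In one dimension, unsafeguarded AA of depth one is the secant method, which converges at a root of multiplicity $q$ with the rate $\tau$ solving $\tau^{q-1}+\tau^q=1$ \cite{Diez}; see \cite{An} for a recent variant on a scalar quartic. Decker and Kelley \cite{DK85} obtained the rate $(\sqrt5-1)/2$ for Broyden's method on a class of singular systems. That rate is better than ours, but Broyden's method accumulates all past updates, whereas the method studied here keeps one previous step. In optimization, adaptive step sizes can give linear or nearly linear convergence at degenerate minima \cite{DDJ,Bai}, and the valley used below is analogous to the ravine of \cite{DDJ}. The exponents we find at $r=1/2$ are those of Nesterov's dynamics on flat functions \cite{ADR}. We know of no earlier result exhibiting the threshold in $r$, or showing that AA of fixed depth converges linearly at such a neutral fixed point in arbitrary dimension.

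Section \ref{sec:pnm} describes the iterations, and Section \ref{sec:aa} recalls the safeguard. Section \ref{sec:cvg} contains the two theorems and the special cases. Section \ref{sec:H} verifies the hypotheses for the Chandrasekhar H-equation. Throughout, $\|\cdot\|$ is the Euclidean norm, $e_k=x_k-x^*$, smooth means $C^\infty$, and $a_k\sim a_k'$ means $a_k/a_k'\to1$.

\section{Sublinearly Convergent Perturbed Newton Methods}
\label{sec:pnm}

A pNM step $w$ solves $(f'(x_k)+\Omega_k)w=-f(x_k)+\omega_k$. Taking $\omega_k=0$ and either $\Omega_k=f'(x_0)-f'(x_k)$ or $\Omega_k=\mu f'(x_k)^{-T}$ gives the chord and LM iterations $x_{k+1}=g(x_k)$, where
\begin{align}
\label{eq:maps}
g(x)=x-f'(x_0)^{-1}f(x)\qquad\text{or}\qquad g(x)=x-\big(f'(x)^Tf'(x)+\mu I\big)^{-1}f'(x)^Tf(x).
\end{align}
Neither satisfies the hypothesis $\Omega_k=\Oh(\|e_k\|)$ of \cite{IKS,Dallas}. At a singular root, both maps have a derivative with eigenvalue one, and we work directly with that property.

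Let $g$ be smooth near a fixed point $x^*$. Suppose that $1$ is an algebraically simple eigenvalue of $g'(x^*)$, with unit eigenvector $v$. Let $Y$ be the complementary invariant subspace, and let $\Lambda$ be the restriction of $g'(x^*)$ to $Y$. Given a polynomial $h(s)=\sum_{j=2}^5h_js^j$ with $h_j\in Y$, every point has unique coordinates $(s,y)\in\mathbb{R}\times Y$ defined by
\[
x=\Gamma(s)+y,\qquad \Gamma(s)=x^*+sv+h(s).
\]
The coordinate $s$ is an affine function of $x$. We write $(s^+,y^+)$ for the coordinates of $g(x)$. When $y=0$, the coefficient of $s^j$ in $y^+$ is $(\Lambda-I)h_j$ plus terms involving only $g$ and $h_2,\dots,h_{j-1}$. There is therefore exactly one $h$ for which $y=0$ implies $y^+=\Oh(s^6)$. This is the usual approximation of a center manifold \cite{Carr}. We fix this $h$, call $\Gamma$ the {\it valley}, and write $s^+=s-\psi(s)$ on it.

\begin{assumption}
\label{ass}
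In the setting above:
\begin{enumerate}
\item Every eigenvalue of $\Lambda$ lies in $[0,1)$ or has modulus less than $1/3$.
\item $\psi(s)=cs^q+\Oh(s^{q+1})$, where $c>0$ and $q\in\{2,3\}$.
\item If $q=3$, then $Y$ is orthogonal to $v$.
\end{enumerate}
\end{assumption}

For small $s>0$ and $y=\Oh(s)$ we have $g(x)=g(\Gamma(s))+\Lambda y+\Oh(s\|y\|)$. Hence
\begin{align}
\label{eq:exp}
s^+&=s-\psi(s)+\Oh(s\|y\|),\qquad y^+=\Lambda y+\Oh(s\|y\|+s^6),\\
\label{eq:w}
g(x)-x&=-cs^qV(s)-(I-\Lambda)y+\Oh(s\|y\|),
\end{align}
where $V(s)=(\Gamma(s)-g(\Gamma(s)))/(cs^q)$ is smooth and $V(0)=v$. Our general theorems start the accelerated iteration in
\[
W_\rho=\{\Gamma(s)+y:\ 0<s<\rho,\ \|y\|<s^{q+5/2}\}.
\]

This set is thin, but the unaccelerated iteration leads into it. Indeed, choose a norm $|\cdot|$ on $Y$ with $|\Lambda|<\vartheta<1$, and suppose that $|y_0|\leq s_0$ with $s_0>0$ small. Induction with \eqref{eq:exp} gives
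\[
|y_k|\leq Cs_k^6+\vartheta^ks_k,\qquad s_k(1-Cs_k)\leq s_{k+1}\leq s_k-\tfrac c2s_k^q+C\vartheta^ks_k^2,\qquad s_k\le 2s_0.
\]
Thus $s_k\to0$ and $s_{k+1}/s_k\to1$, so $y_k=\Oh(s_k^6)$ and $x_k\in W_\rho$ for all large $k$. Moreover $s_{k+1}^{1-q}-s_k^{1-q}\to(q-1)c$, which gives the unaccelerated rate
\begin{align}
\label{eq:plain}
c\|e_k\|^{q-1}\sim\frac1{(q-1)k}.
\end{align}
The theorems therefore apply when AA is switched on sufficiently late in such a solve. For the chord method we will show that it may be on from the start.

\section{Anderson Acceleration and Safeguarding}
\label{sec:aa}

\subsection{Adaptive $\gamma$-Safeguarding}

Algorithm \ref{alg} is the depth-one method of \cite{DPR,Dallas}. Our indices on $w,\gamma,\eta,\beta$ are lower by one than in those papers.

\begin{algorithm}[H]
\caption{AA with adaptive $\gamma$-safeguarding}
\label{alg}
\begin{algorithmic}[1]
\State Given $x_0$ and $r\in(0,1)$, set $x_1=g(x_0)$ and $w_0=x_1-x_0$.
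\For{$k=1,2,\dots$}
\State $w_k\gets g(x_k)-x_k$, \quad $\eta_k\gets\|w_k\|/\|w_{k-1}\|$, \quad $\beta_k\gets\min\{\eta_k,r\}\,\eta_k$
\State $\gamma_k\gets(w_k-w_{k-1})^Tw_k/\|w_k-w_{k-1}\|^2$ \quad ($\gamma_k\gets0$ if $w_k=w_{k-1}$)
\If{$\gamma_k=0$ {\bf or} $\gamma_k\geq1$} $\lambda_k\gets0$
\ElsIf{$|\gamma_k|/|1-\gamma_k|>\beta_k$} $\lambda_k\gets\beta_k/\big(\gamma_k(\beta_k+\operatorname{sign}\gamma_k)\big)$
\Else{} $\lambda_k\gets1$
\EndIf
\State $x_{k+1}\gets g(x_k)-\lambda_k\gamma_k\big(g(x_k)-g(x_{k-1})\big)$
\EndFor
\end{algorithmic}
\end{algorithm}

Let $\phi_k$ be the angle between $w_k$ and $w_{k-1}$, and set
\[
b_k=-\lambda_k\gamma_k,\qquad M=\frac r{1-r}.
\]
We regard $b_k$ as a momentum coefficient.

\begin{lemma}
\label{lem:b}
Suppose that $w_k$ and $w_{k-1}$ are nonzero.
\begin{enumerate}
\item[(a)] We have $-\beta_k/(1+\beta_k)\leq b_k\leq M$. If $b_k>0$, then $\|w_k\|<\|w_{k-1}\|$ and
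$w_k^T(w_{k-1}-w_k)\geq b_k\|w_{k-1}-w_k\|^2$.
\item[(b)] If $\phi_k^2<(1-r)(1-\eta_k)$, then $b_k=\beta_k/(1-\beta_k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\gamma_k\geq0$, then $-b_k$ is $0$ or $\min\{\gamma_k,\beta_k/(1+\beta_k)\}$. If $\gamma_k<0$, then $w_k^Tw_{k-1}>\|w_k\|^2$. Hence $\eta_k<1$, $\beta_k<r$, and $b_k=\min\{-\gamma_k,\beta_k/(1-\beta_k)\}$. This gives (a). For (b), drop the index and note that $\eta<1$ and
\[
\frac{\gamma}{1-\gamma}=-\eta\,\frac{\cos\phi-\eta}{1-\eta\cos\phi},\qquad
\cos\phi-\eta-r(1-\eta\cos\phi)=(1-r)(1-\eta)-(1+r\eta)(1-\cos\phi)>0.
\]
Thus $\gamma<0$ and $|\gamma|/|1-\gamma|>r\eta\geq\beta$.
\end{proof}

Put $d_k=s_{k-1}^+-s_k^+$, and let $D_k$ be the second divided difference of $h$ at $s_{k-1}^+,s_k^+,s_{k+1}$. The error formula for linear interpolation shows that a step of Algorithm \ref{alg} is exactly
\begin{align}
\label{eq:step}
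s_{k+1}=s_k^+-b_kd_k,\qquad y_{k+1}=(1+b_k)y_k^+-b_ky_{k-1}^+-b_k(1+b_k)d_k^2D_k.
\end{align}
These formulas suggest what will happen. While progress is slow, $\eta_k\approx1$ and $b_k\approx M$, so the step length grows geometrically only if $M>1$, that is, if $r>1/2$. But long steps leave a curved valley, through the last term in \eqref{eq:step}, and this changes the residuals from which $b_k$ is computed.

\subsection{The Limiting Recurrence}

For $\ep\in[0,1]$ and $\tau=1-\ep$, define
\[
H(\ep)=\frac{\min\{\tau^q,r\}\,\tau^{q-1}}{1-\min\{\tau^q,r\}\,\tau^q}.
\]
The map $\ep\mapsto\ep H(\ep)$ will govern the relative decrease of $s_k$. The function $H$ decreases strictly from $M$ to $0$. If $r>1/2$, then $H(\ep_*)=1$ for a unique $\ep_*=1-\tau_*$, and $\tau_*\in(0,1)$ is determined by
\begin{align}
\label{eq:rate}
\min\{\tau_*^q,r\}\,\big(\tau_*^{q-1}+\tau_*^q\big)=1.
\end{align}
This equation forces $\tau_*>1/2$.

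\begin{lemma}
\label{lem:scalar}
Let $1/2<r\leq r_1<1$. There is a $\kappa\in(0,1)$, depending only on $r_1$, such that
\[
|\ep H(\ep)-\ep_*|\leq(1-\kappa\ep)|\ep-\ep_*|\qquad\text{for }0\leq\ep\leq(1+r_1)/2.
\]
\end{lemma}

\begin{proof}
The function $H$ is continuous, and piecewise it equals $\sigma\tau^{l-1}/(1-\sigma\tau^l)$ with $(\sigma,l)=(r,q)$ or $(1,2q)$. On the stated interval, $H'\leq-\sigma(l-1)\tau^{l-2}\leq-\kappa$ for a suitable $\kappa$. Next,
\[
\ep H(\ep)=T(\tau)\Big(1-\frac{1-\sigma}{1-\sigma\tau^l}\Big),\qquad T(\tau)=\Big(\sum_{j=0}^{l-1}\tau^{-j}\Big)^{-1}.
\]
The second factor lies in $[0,1]$ and is nonincreasing in $\tau$. Also
$T'(\tau)=\sum_jj\tau^{-j-1}/(\sum_j\tau^{-j})^2\in(0,1)$, because the expanded denominator contains $\tau^{-j-1}$ at least $j$ times for $1\le j\le l-1$, and contains a constant term. After decreasing $\kappa$, we get $(\ep H)'\geq-T'\geq-1+\kappa$. Therefore the difference quotient
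\[
\frac{\ep H(\ep)-\ep_*}{\ep-\ep_*}=1+\ep\,\frac{H(\ep)-H(\ep_*)}{\ep-\ep_*}
\]
lies between $-1+\kappa$ and $1-\kappa\ep$.
\end{proof}

\section{Convergence Analysis}
\label{sec:cvg}

Section \ref{subsec:three} establishes the three regimes, and Section \ref{subsec:curved} shows that the curvature hypothesis in the third cannot be dropped. We then specialize to the two maps in \eqref{eq:maps}.

\subsection{The Three Regimes}
\label{subsec:three}

The condition $h(s)=\Oh(s^q)$ below always holds if $q=2$. If $q=3$, it says that $h_2=0$, so that the valley has zero curvature at $x^*$.

\begin{theorem}
\label{thm:main}
Let Assumption \ref{ass} hold. There are numbers $r_0>1/2$, depending only on $g$, and $\delta(r)>0$, depending only on $r$, with the following property. Given $r\in(0,1)$, if $\rho$ is small enough and $x_0\in W_\rho$, then in each case below Algorithm \ref{alg} is well-defined and converges to $x^*$.
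\begin{enumerate}
\item[(i)] If $r<1/2$, then $\displaystyle c\|e_k\|^{q-1}\sim\frac{1-2r}{1-r}\cdot\frac1{(q-1)k}$.
\item[(ii)] If $r=1/2$, then $\displaystyle c\|e_k\|^{q-1}\sim\frac{2(3q-1)}{(q-1)^2k^2}$.
\item[(iii)] Let $r>1/2$ and $h(s)=\Oh(s^q)$. If either $r<r_0$ or $\|\Lambda\|+\|h_q\|/c\leq\delta(r)$, then
$\|e_{k+1}\|/\|e_k\|\to\tau_*$, with $\tau_*$ given by \eqref{eq:rate}. Further, $\|e_k\|\leq\mathrm{tol}$ after $\Oh(\log(1/\mathrm{tol}))$ steps, uniformly in $x_0\in W_\rho$.
\end{enumerate}
\end{theorem}

The main task is to show that the safeguard is active at every step. We use the variables
\[
\tau_k=\frac{s_k}{s_{k-1}},\quad \ep_k=1-\tau_k,\quad \alpha_k=cs_k^{q-1},\quad u_k=\frac{y_k}{cs_k^q},\quad z_k=(u_k,u_{k-1}),
\]
and the exponent $\nu=2/(q-1)\in\{1,2\}$. Given a norm $|\cdot|$ on $Y\times Y$ and constants $B>0$ and $0<\bar\ep\leq(1+r)/2$, we call step $k$ {\it admissible} if
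\begin{align}
\label{eq:adm}
0<s_k<s_{k-1}\leq\rho,\qquad \alpha_k/2\leq\ep_k\leq\bar\ep,\qquad |z_k|\leq B\ep_k^\nu.
\end{align}
In that case $s_{k-1}=\Oh(s_k)$ and $s_k^2=\Oh(\ep_k^\nu)$. In this subsection, constants written $C$ are independent of $B$, $\bar\ep$, and $\rho$. Those implied by $\Oh$ may depend on $B$, but not on $\bar\ep$ or $\rho$. Both kinds are uniform for $r\in[1/2,3/5]$. The radius $\rho$ is always chosen last.

\begin{lemma}
\label{lem:one}
Let step $k$ be admissible, with $B\bar\ep^\nu$ and $\rho$ sufficiently small. Then
\begin{align}
\label{eq:a1}
\phi_k+|\eta_k/\tau_k^q-1|&\leq C\|u_k-u_{k-1}\|+\Oh(s_k\ep_k),\\
\label{eq:a2}
\phi_k=\Oh(\ep_k),\qquad \eta_k&=\tau_k^q\big(1+\Oh(s_k\ep_k+\ep_k^2)\big).
\end{align}
Suppose in addition that
\begin{align}
\label{eq:sat}
|\eta_k/\tau_k^q-1|\leq\ep_k,\qquad \phi_k^2<(1-r)\ep_k.
\end{align}
Then $b_k=\beta_k/(1-\beta_k)$. With $H_k=b_k/\tau_k$ and $\underline H=r((1-r)/2)^8$, we have
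\begin{align}
\label{eq:H}
\underline H&\leq H_k\leq\frac M{1+M\ep_k},\qquad H_k=M+\Oh(\ep_k),\\
\label{eq:eps}
\ep_{k+1}&=\alpha_k(1+\Oh(s_k))+H_k\ep_k(1+\Oh(\alpha_k)),\\
\label{eq:z}
z_{k+1}&=L_kz_k-(F_k,0)+\Oh(s_k\ep_k^\nu).
\end{align}
Here $L_k(u,u')=\big(\tau_{k+1}^{-q}\Lambda((1+b_k)u-b_k\tau_k^{-q}u'),\,u\big)$ and $\|F_k\|\leq C\ep_k^2s_k^{2-q}$. If $h(s)=\Oh(s^q)$, we may take
\begin{align}
\label{eq:F}
F_k=\frac{b_k(1+b_k)\ep_k^2}{\tau_k^2\tau_{k+1}^q}\big(\tau_k^{-1}+1+\tau_{k+1}\big)^{q-2}\,\frac{h_q}c.
\end{align}
\end{lemma}

\begin{proof}
By \eqref{eq:w}, for $j=k-1,k$,
\[
w_j=-cs_j^qV_j,\qquad V_j=V(s_j)+(I-\Lambda)u_j+\Oh(s_j\|u_j\|).
\]
The smallness assumptions give $\|V_j-v\|\leq1/2$. Since $\eta_k/\tau_k^q=\|V_k\|/\|V_{k-1}\|$, $\phi_k$ is the angle between $V_k$ and $V_{k-1}$, and $V(s_k)-V(s_{k-1})=\Oh(s_k\ep_k)$, we obtain \eqref{eq:a1}. This gives $\phi_k=\Oh(\ep_k)$, and the rest of \eqref{eq:a2} if $q=2$. If $q=3$, then $(I-\Lambda)u_j\perp v$. Hence $\|V_j\|^2=\|V(s_j)\|^2+\Oh(s_k\ep_k+\ep_k^2)$, and \eqref{eq:a2} follows again.

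Condition \eqref{eq:sat} implies $\tau_k^{q+1}\leq\eta_k\leq\tau_k$. Thus Lemma \ref{lem:b}(b) applies, and $r\tau_k^8\leq\beta_k\leq r\tau_k$. Also, $b_k$ is a Lipschitz function of $\eta_k\in[0,1]$ that equals $M$ at $\eta_k=1$. These facts give \eqref{eq:H}. From \eqref{eq:exp} and $\psi'(s)=\Oh(s^{q-1})$,
\[
s_k-s_k^+=\alpha_ks_k(1+\Oh(s_k)),\qquad d_k=\frac{\ep_ks_k}{\tau_k}(1+\Oh(\alpha_k)).
\]
The first equation in \eqref{eq:step} now gives \eqref{eq:eps}. In particular $0<\ep_{k+1}\leq r+\Oh(\alpha_k)\leq(1+r)/2$. Dividing the second equation in \eqref{eq:step} by $cs_{k+1}^q$ gives \eqref{eq:z} with $F_k=b_k(1+b_k)d_k^2D_k/(cs_{k+1}^q)$ and remainder $\Oh(s_k|z_k|+s_k^3)=\Oh(s_k\ep_k^\nu)$. If $h(s)=\Oh(s^q)$, then $D_k=(s_{k-1}+s_k+s_{k+1})^{q-2}h_q+\Oh(s_k^{q-1})$. This yields \eqref{eq:F} up to $\Oh(s_k\ep_k^2)$, which we absorb into the remainder.
\end{proof}

When $r=1/2$ we need one more order. For small $\ep_k$ we have $b_k=\eta_k/(2-\eta_k)$, so \eqref{eq:a2} gives $H_k=1-(2q-1)\ep_k+\Oh(s_k\ep_k+\ep_k^2)$. Then \eqref{eq:eps} reads
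\[
\ep_{k+1}=\ep_k+\alpha_k-(2q-1)\ep_k^2+\Oh\big((s_k+\ep_k)(\alpha_k+\ep_k^2)\big).
\]
Let $\xi_k=\ep_k/\sqrt{\alpha_k}$ and $Q=(3q-1)/2\geq5/2$. Since $\alpha_{k+1}=\alpha_k(1-\ep_{k+1})^{q-1}$, we find
\begin{align}
\label{eq:xi}
\xi_{k+1}=\xi_k+\sqrt{\alpha_k}\,\Big(1-Q\xi_k^2+\Oh\big((s_k+\ep_k)(1+\xi_k^2)\big)\Big).
\end{align}

We propagate admissibility in two settings, which together cover Theorem \ref{thm:main}.
\begin{enumerate}
\item[(A)] Either $r\leq1/2$, or $1/2<r<r_0$ and $h(s)=\Oh(s^q)$. In this setting we add to \eqref{eq:adm} the condition $\ep_k\leq K\alpha_k$ if $r<1/2$, where $K>1$ is chosen below, and the condition $\xi_k\leq1$ if $r=1/2$.
\item[(B)] $r\in(0,1)$ is arbitrary, $h(s)=\Oh(s^q)$, and $\|\Lambda\|+\|h_q\|/c\leq\delta$.
\end{enumerate}

\begin{lemma}
\label{lem:inv}
In either setting, the norm and the constants can be chosen so that the following holds for some $\vartheta<1$. If step $k$ is admissible, then \eqref{eq:sat} holds, $|L_k|\leq\vartheta$, and step $k+1$ is admissible. We may take $\bar\ep$ in (A), with $r_0=1/(2-\bar\ep)$, and $\delta$ in (B) arbitrarily small without changing the norm, $\vartheta$, or $B$. In (B), $\bar\ep=(1+r)/2$ and all choices except $\rho$ depend only on $r$.
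\end{lemma}

\begin{proof}
In each setting we will verify \eqref{eq:sat}, the required upper bounds on $\ep_{k+1}$, and
\begin{align}
\label{eq:goal}
|L_k|\leq\vartheta,\qquad \ep_{k+1}\geq\vartheta_1\ep_k,\qquad |(F_k,0)|\leq\Phi\ep_k^\nu,\qquad \Phi<(\vartheta_1^2-\vartheta)B,
\end{align}
with $\vartheta<\vartheta_1^2<1$. This suffices. For small $\rho$, \eqref{eq:eps} gives $\ep_{k+1}\geq\alpha_k/2\geq\alpha_{k+1}/2$, and \eqref{eq:z} gives
\[
|z_{k+1}|\leq(\vartheta B+\Phi+\Oh(\rho))\ep_k^\nu\leq\vartheta_1^2B\ep_k^\nu\leq B\ep_{k+1}^\nu.
\]

{\it Setting (A).} Let $M_0=\min\{M,1\}$ and $L(u,u')=(\Lambda((1+M_0)u-M_0u'),u)$. The eigenvalues of $L$ are the roots of $X^2-\lambda(1+M_0)X+\lambda M_0$, where $\lambda$ is an eigenvalue of $\Lambda$. If $|\lambda|<1/3$, the triangle inequality excludes $|X|\geq1$. If $\lambda\in[0,1)$, the polynomial is positive at $\pm1$ and its constant term lies in $[0,1)$, so again both roots have modulus less than one. Choose a norm and constants with $|L|<\vartheta<\vartheta_1^2<1$. If $r<1/2$, choose $K>1$ with $\vartheta_1<M+1/K<1$.

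The bound on $F_k$ in \eqref{eq:goal} holds with $\Phi$ independent of $B$ and $\bar\ep$. This follows from \eqref{eq:F} if $h(s)=\Oh(s^q)$. Otherwise $q=3$ and $r\leq1/2$, and the added condition gives $\ep_k\leq Cs_k$, so that $\|F_k\|\leq C\ep_k$. Fix $B>\Phi/(\vartheta_1^2-\vartheta)$. Now take $\bar\ep\leq1/3$ small, and let $r_0=1/(2-\bar\ep)$. Then \eqref{eq:a2} implies \eqref{eq:sat}. The upper bounds on $\ep_{k+1}$ are checked as follows.
\begin{itemize}
\item If $r<1/2$, then $\ep_{k+1}/\alpha_{k+1}\leq(1+MK)(1+\Oh(\rho))\leq K$.
\item If $r=1/2$, then \eqref{eq:xi} gives $\xi_{k+1}\leq\xi_k$ when $3/4\leq\xi_k\leq1$, and $\xi_{k+1}\leq3/4+2\sqrt{\alpha_k}\leq1$ when $\xi_k<3/4$.
\item If $1/2<r<r_0$, then $M(1-\bar\ep)<1$, and so $\ep_{k+1}\leq M\bar\ep/(1+M\bar\ep)+\Oh(\rho)\leq\bar\ep$.
\end{itemize}
In the first two cases $\ep_{k+1}\leq\bar\ep$ follows for small $\rho$. In all three, $b_k$ and $H_k$ equal $M_0+\Oh(\bar\ep)$, so $|L_k|\leq|L|+\Oh(\bar\ep)\leq\vartheta$. By \eqref{eq:eps}, up to an error $\Oh(\bar\ep+\rho)$, the ratio $\ep_{k+1}/\ep_k$ is at least $M+1/K$ if $r<1/2$, and at least $1$ if $r\geq1/2$. This proves \eqref{eq:goal}.

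{\it Setting (B).} Let $\vartheta_1=\underline H/2$, $\vartheta=\vartheta_1^2/2$, and $|(u,u')|=\max\{\|u\|,\vartheta\|u'\|\}$. For $\delta\leq1$, the constant $C$ in \eqref{eq:a1} is absolute. Choosing $B\leq1$ small in terms of $r$ therefore gives \eqref{eq:sat}. By \eqref{eq:H} and \eqref{eq:eps}, $\vartheta_1\ep_k\leq\ep_{k+1}\leq(1+r)/2$. The first component of $L_kz$ has norm at most $C\delta|z|$, and \eqref{eq:F} allows $\Phi=C\delta$, with $C$ depending only on $r$. Thus \eqref{eq:goal} holds for small $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $x_0\in W_\rho$, then \eqref{eq:exp} gives $\ep_1=\alpha_1(1+\Oh(\rho))$ and $|z_1|=\Oh(s_0^{5/2})=\Oh(\rho^{1/2}\ep_1^\nu)$. So step $1$ is admissible for small $\rho$, and by Lemma \ref{lem:inv} so is every step. The asymptotic statements will be deduced from admissibility alone. Since $\ep_k\geq\alpha_k/2$, we have $s_k\to0$. Hence $\sum\ep_k=\infty$ and $\|e_k\|\sim s_k$. We will use the elementary fact that, for nonnegative $a_k$,
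\begin{align}
\label{eq:fact}
a_{k+1}\leq(1-t_k)a_k+t_k(A+o(1)),\quad t_k\in(0,1],\quad\sum t_k=\infty\qquad\Longrightarrow\qquad\limsup a_k\leq A.
\end{align}
If $r\leq1/2$, then $\ep_{k+1}\leq\ep_k/(1+\ep_k)+o(1)$ by \eqref{eq:H} and \eqref{eq:eps}, so $\ep_k\to0$.

(i) By \eqref{eq:H} and \eqref{eq:eps}, $\ep_{k+1}/\alpha_{k+1}=(1+o(1))(1+M\ep_k/\alpha_k)$. As $M<1$, it follows that $\ep_k/\alpha_k\to1/(1-M)=(1-r)/(1-2r)$. Therefore $\alpha_{k+1}^{-1}-\alpha_k^{-1}\to(q-1)(1-r)/(1-2r)$, which proves (i).

(ii) Let $\xi_*=Q^{-1/2}$, $a_k=|\xi_k-\xi_*|$, and $t_k=\sqrt{\alpha_k}(\xi_k+\xi_*)=\ep_k+\xi_*\sqrt{\alpha_k}$. Then $t_k\to0$ and $\sum t_k=\infty$. For large $k$, \eqref{eq:xi} gives
\[
a_{k+1}\leq(1-Qt_k)a_k+o(t_k)(1+a_k)\leq(1-t_k)a_k+o(t_k).
\]
Thus $\xi_k\to\xi_*$ by \eqref{eq:fact}, and $\alpha_{k+1}^{-1/2}-\alpha_k^{-1/2}\to(q-1)\xi_*/2$. This proves (ii).

(iii) Now $M>1$. By \eqref{eq:H} and \eqref{eq:eps}, there is an $\underline\ep>0$ such that $\ep_{k+1}\geq\frac12(1+M)\ep_k$ whenever $\ep_k\leq\underline\ep$. We always have $\ep_{k+1}\geq\vartheta_1\ep_k$. So after $\Oh(\log(1/s_0))$ steps, $\ep_k$ reaches $\vartheta_1\underline\ep$ and never again falls below it. Since $\|e_k\|\leq2s_k$, and no steps are needed if $2s_0\leq\mathrm{tol}$, the iteration count follows.

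It remains to identify the rate. Let $a=\limsup|\ep_k-\ep_*|$ and $Z=\limsup|z_k-z_{k-1}|$, both of which are finite. By \eqref{eq:a1}, $|H_k-H(\ep_k)|\leq CZ+o(1)$. Lemma \ref{lem:scalar} and \eqref{eq:eps} give
\[
|\ep_{k+1}-\ep_*|\leq(1-\kappa\ep_k)|\ep_k-\ep_*|+\ep_k(CZ+o(1)),
\]
so $a\leq CZ/\kappa$ by \eqref{eq:fact}. Here we take $r_1=3/5$ in (A) and $r_1=r$ in (B). Consequently, successive values of the triple $(\ep_k,\ep_{k+1},b_k)$ differ by at most $CZ+o(1)$.

For fixed $z$ with $|z|\leq B\bar\ep^\nu$, regard $L_kz-(F_k,0)$ as a function of this triple on $[0,\bar\ep]^2\times[0,M]$, using \eqref{eq:F}. Its Lipschitz constant is at most $C\varpi$, where $\varpi=(B+1)\bar\ep$ in (A) and $\varpi=\delta$ in (B). Subtracting two consecutive instances of \eqref{eq:z} gives
\[
Z\leq(\vartheta+C\varpi)Z.
\]
In (B) this $C$ depends only on $r$. By Lemma \ref{lem:inv}, we may fix $\bar\ep$ or $\delta$ in advance so that $\vartheta+C\varpi<1$. Then $Z=0$, hence $a=0$, and $\tau_k\to\tau_*$.
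\end{proof}

The proof of (ii) also gives $\ep_k\sim2/((q-1)k)$, and therefore
\[
b_k=1-\frac{4q}{(q-1)k}+o(1/k).
\]
At $r=1/2$, the safeguard thus generates a momentum schedule of Nesterov type from residual norms alone.

\subsection{Curved Valleys}
\label{subsec:curved}

If $q=3$ and $h_2\neq0$, a step of length $d$ leaves the valley by about $d^2$. This is comparable to the residual on the valley as soon as $d\approx s^{3/2}$. We now prove that the steps cannot outgrow this size before the error has changed by a fixed fraction. The safeguard need not remain active, so we use only part (a) of Lemma \ref{lem:b}.

\begin{theorem}
\label{thm:lower}
For each $r\in(0,1)$ there is a $\delta'(r)>0$ with the following property. Let Assumption \ref{ass} hold with $q=3$, $h_2\neq0$, and $\|\Lambda\|\leq\delta'(r)$. Then there are $\rho,\chi>0$ such that, for every $x_0\in W_\rho$, Algorithm \ref{alg} satisfies
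\[
\|e_k\|\geq\tfrac12\|e_0\|\qquad\text{for all }k\leq\chi\|e_0\|^{-1/2}.
\]
In particular, for small $\mathrm{tol}$, the worst-case number of steps from $W_\rho$ needed to reach $\|e_k\|\leq\mathrm{tol}$ is at least a constant times $\mathrm{tol}^{-1/2}$.
\end{theorem}

\begin{proof}
Set $\bar d=3M+4$, $\bar p=(1+M)^2\bar d^2+1$, and $\delta'(r)=1/(2(1+2M)\bar p)$. Choose $\zeta\in(0,1/2)$ so small that
\begin{align}
\label{eq:zeta}
r^2(\zeta^{-2}+\bar p^2+\tfrac12)\leq\zeta^{-2}-\tfrac12.
\end{align}
Write $t=s_0$ and $E=\zeta ct^3$. Let $\hat h$ be the unit vector in the direction of $(I-\Lambda)h_2$, and define
\[
p_j=(\Lambda-I)y_j/E,\qquad \hat d_j=d_j\big(\|(I-\Lambda)h_2\|/E\big)^{1/2}.
\]
We show by induction, for small $t$ and $k$ at most a constant times $t^{-1/2}$, that
\begin{align}
\label{eq:ind}
|s_j-t|\leq\zeta^2t/20,\qquad\|p_j\|\leq\bar p\quad(0\leq j\leq k),\qquad|\hat d_j|\leq\bar d\quad(1\leq j\leq k).
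\end{align}
By \eqref{eq:exp}, $p_0$, $p_1$, $\hat d_1$, and $s_1/t-1$ tend to zero with $t$, so \eqref{eq:ind} holds for $k=1$. Assume that it holds for $k$. Since $|b_j|\leq1+M$, \eqref{eq:step} gives $|s_{j+1}-s_j|\leq Ct^{3/2}$ for $j\leq k$. The first bound in \eqref{eq:ind} therefore extends to $k+1$ as long as $k+1\leq\zeta^2t^{-1/2}/(20C)$. We must extend the other two.

By \eqref{eq:w}, $w_j=-cs_j^3v+Ep_j+\Oh(t^4)$, with $p_j\perp v$. Since $|(s_is_j/t^2)^3-1|\leq\zeta^2/3$, for small $t$ we have
\begin{align}
\label{eq:gram}
\big|E^{-2}w_i^Tw_j-\zeta^{-2}-p_i^Tp_j\big|\leq\tfrac12\qquad(i,j\leq k).
\end{align}
With \eqref{eq:zeta} this gives $w_j\neq0$ and $\beta_j\leq r\eta_j\leq1$. Hence $-1/2\leq b_j\leq M$ by Lemma \ref{lem:b}(a).

Put $b_0=0$, $A_0=A_1=0$, and $A_{j+1}=b_j(1+b_j)\hat d_j^2$ for $j\geq1$. Equations \eqref{eq:exp} and \eqref{eq:step} give, for $1\leq j\leq k$,
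\[
p_{j+1}=A_{j+1}\hat h+\Lambda\big((1+b_j)p_j-b_jp_{j-1}\big)+\Oh(t),\qquad\hat d_{j+1}=b_j\hat d_j+\Oh(t^{3/2}).
\]
Using the bound on $\|\Lambda\|$ and the inequality $|b_j|\leq1+b_j$, we obtain
\begin{align}
\label{eq:pA}
\|p_j-A_j\hat h\|\leq1\quad(0\leq j\leq k+1),\qquad\hat d_j^2\leq|A_j|+1\quad(1\leq j\leq k+1).
\end{align}
In particular $\|p_{k+1}\|\leq\bar p$. If $b_k\leq3/4$, then $|\hat d_{k+1}|\leq\frac34\bar d+1\leq\bar d$. If $b_k>3/4$, we claim that $|A_k|\leq4$. Then $|\hat d_k|\leq3$ and $|\hat d_{k+1}|\leq3M+1\leq\bar d$, which closes the induction. The claim has two cases.

{\it Case 1: $b_{k-1}>0$.} Choose $1\le i\leq k-1$ with $b_{i-1}\leq0$ and $b_i,\dots,b_k>0$. Then $A_i\leq0\leq A_{i+1}$. Since $b_{i+1}>0$, Lemma \ref{lem:b}(a) and \eqref{eq:gram} give $\|p_{i+1}\|^2\leq p_{i+1}^Tp_i+1$. If $A_{i+1}\geq1$, then $p_{i+1}^T\hat h\geq0$, so $p_{i+1}^Tp_i\leq\|p_{i+1}\|$ by \eqref{eq:pA}, and hence $\|p_{i+1}\|\leq2$. If $A_{i+1}<1$, the same bound is immediate from \eqref{eq:pA}. Lemma \ref{lem:b}(a) also gives $\|w_k\|\leq\|w_{i+1}\|$. By \eqref{eq:gram}, $\|p_k\|^2\leq5$, and so $|A_k|\leq\sqrt5+1<4$.

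{\it Case 2: $b_{k-1}\leq0$.} We may assume that $k\geq2$, since $A_1=0$. Then
\[
4|A_k|\leq\hat d_{k-1}^2\leq|A_{k-1}|+1\leq\|p_{k-1}\|+2.
\]
Let $\Delta=p_{k-1}-p_k$. Since $b_k>3/4$, Lemma \ref{lem:b}(a) and \eqref{eq:gram} give $\frac34(\|\Delta\|^2-2)\leq p_k^T\Delta+1$. Completing the square,
$\|\Delta-\frac23p_k\|^2\leq\frac49\|p_k\|^2+\frac{10}3$. Thus
\[
\|p_{k-1}\|\leq\tfrac73\|p_k\|+2\leq\tfrac73|A_k|+\tfrac{13}3.
\]
Combining the last two displays gives $|A_k|\leq19/5$.

This proves \eqref{eq:ind}. Under \eqref{eq:ind} we have $\|e_j\|=s_j(1+\Oh(t))$, and the first assertion follows. For the second, start on the valley with $\|e_0\|=3\,\mathrm{tol}$.
\end{proof}

\subsection{Special Case: The Chord Method}

In this subsection and the next, $f$ is smooth, $f(x^*)=0$, and $f'(x^*)$ has null space $N=\operatorname{span}\{v\}$, with $\|v\|=1$, and range $R$. Multiplying $f$ by an orthogonal matrix changes neither map in \eqref{eq:maps}, so we may assume that $R=N^\perp$. Let $P_N$ and $P_R$ be the orthogonal projections. As in \cite{Dallas}, we assume 2-regularity along $v$, which here means
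\[
a:=v^Tf''(x^*)(v,v)\neq0.
\]
For the chord method, the smallness condition of Theorem \ref{thm:main} holds automatically for every $r$, and $W_\rho$ can be replaced by a starlike domain.

\begin{corollary}
\label{cor:chord}
For every $r\in(0,1)$ there is a $\sigma>0$ with the following property. Suppose that $0<\|e_0\|<\sigma$ and $\big\|e_0/\|e_0\|-v\big\|<\sigma$, and put $C_0=2v^Tf'(x_0)v/a$. Then Algorithm \ref{alg}, applied to the chord method and started at $x_0$, converges to $x^*$, and
\[
\|e_k\|\sim\frac{1-2r}{1-r}\cdot\frac{C_0}k\quad(r<\tfrac12),\qquad
\|e_k\|\sim\frac{10\,C_0}{k^2}\quad(r=\tfrac12),\qquad
\frac{\|e_{k+1}\|}{\|e_k\|}\to\tau_*\quad(r>\tfrac12).
\]
Here $\tau_*=\max\{(\sqrt{1+4/r}-1)/2,\ \tau_2\}$, where $\tau_2=0.819\ldots$ solves $\tau^3+\tau^4=1$.
\end{corollary}

\begin{proof}
Write $x_0=x^*+tp$ with $t>0$ and $\|p\|=1$. Algorithm \ref{alg} commutes with the change of variables $x=x^*+tX$. The function $f_t(X)=(t^{-2}P_N+t^{-1}P_R)f(x^*+tX)$ extends smoothly to $t=0$, with
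\[
f_0(X)=f'(x^*)X+\tfrac12P_Nf''(x^*)(X,X).
\]
The chord map becomes $G_{t,p}(X)=X-f_t'(p)^{-1}f_t(X)$, and the initial point becomes $p$. Since $a\neq0$, the matrix $f_0'(v)$ is invertible. Hence $G_{t,p}$ is a smooth family near $(t,p)=(0,v)$, and each member satisfies $G_{t,p}(0)=0$ and $G_{t,p}'(0)v=v$.

The derivative $G_{0,v}'(0)$ vanishes on the hyperplane $\{X:v^Tf''(x^*)(v,X)=0\}$, which does not contain $v$. Also $G_{0,v}(sv)=(s-s^2/2)v$. So $G_{0,v}$ satisfies Assumption \ref{ass} with $\Lambda=0$, $h=0$, $q=2$, and $c=1/2$. These data and $Y$ depend continuously on $(t,p)$, and the constants in \eqref{eq:exp} and \eqref{eq:w} are locally uniform. Setting (B) of Lemma \ref{lem:inv} therefore applies, with one radius $\rho$, to all $(t,p)$ near $(0,v)$.

Consider Algorithm \ref{alg} for $G_{0,v}$, started at $v$. It stays in $N$, with $s_0=1$ and $s_1=1/2$. If $0<s_k<s_{k-1}\leq1$, then $\phi_k=0$ and $\eta_k=\tau_k^2$, so Lemma \ref{lem:b}(b) gives
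\[
s_{k+1}=\frac{s_k^+-\beta_ks_{k-1}^+}{1-\beta_k}.
\]
We have $s_k^+<s_{k-1}^+$ and $\beta_ks_{k-1}^+\leq r\tau_ks_{k-1}^+\leq rs_k^+$. Therefore $(1-r)s_k^+\leq s_{k+1}\leq s_k^+$, which implies $\alpha_k\leq\ep_{k+1}\leq r+\alpha_k$. By induction, $s_k$ decreases to $0$. Since $z_k=0$, all inequalities in \eqref{eq:adm} hold strictly at some step $k_0$.

Along this orbit $\gamma_k<0$, so its first $k_0$ steps depend continuously on $(t,p)$. Step $k_0$ is thus admissible for all $(t,p)$ near $(0,v)$, and the proof of Theorem \ref{thm:main} applies from there. In the original variables, the left eigenvector of $g'(x^*)$ normalized against $v$ is $v^Tf'(x_0)/(v^Tf'(x_0)v)$. Hence $\psi(s)=v^Tf(\Gamma(s))/(v^Tf'(x_0)v)$ and $c=1/C_0$. The formula for $\tau_*$ is \eqref{eq:rate} with $q=2$.
\end{proof}

By \eqref{eq:plain}, the unaccelerated chord error is asymptotic to $C_0/k$. The accelerated method still uses one Jacobian factorization in total and one evaluation of $f$ per step.

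\subsection{Special Case: Levenberg-Marquardt}

\begin{corollary}
\label{cor:lm}
Apply Algorithm \ref{alg} to LM with a fixed parameter $\mu>0$, with $x_0\in W_\rho$ and $\rho$ sufficiently small. Then
\[
\|e_k\|\sim\frac1{|a|}\Big(\frac{1-2r}{1-r}\cdot\frac\mu k\Big)^{1/2}\quad(r<\tfrac12),\qquad
\|e_k\|\sim\frac{\sqrt{8\mu}}{|a|\,k}\quad(r=\tfrac12).
\]
For each $r>1/2$ there is a $\mu_0>0$ such that the following alternative holds for $0<\mu<\mu_0$.
\begin{enumerate}
\item[(a)] If $P_Rf''(x^*)(v,v)=0$, then $\|e_{k+1}\|/\|e_k\|\to\tau_*$, where $\tau_*$ solves \eqref{eq:rate} with $q=3$, and $\Oh(\log(1/\mathrm{tol}))$ steps suffice from every $x_0\in W_\rho$.
\item[(b)] If $P_Rf''(x^*)(v,v)\neq0$, the worst-case number of steps from $W_\rho$ is at least a constant times $\mathrm{tol}^{-1/2}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $J=f'(x^*)$. Then $g'(x^*)=\mu(J^TJ+\mu I)^{-1}$. Thus $Y=N^\perp$, the eigenvalues of $\Lambda$ lie in $(0,1)$, and $\|\Lambda\|=\Oh(\mu)$ as $\mu\to0$. At $x=\Gamma(s)$ we have $g(x)-x=-\psi(s)v+\Oh(|s\psi(s)|+s^6)$ and $f'(x)v=\Oh(s)$. The LM equation therefore gives
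\[
f'(x)^Tf(x)=\mu\psi(s)v+\Oh(|s\psi(s)|+s^6).
\]
The $v$-component of the left side is $(f'(x)v)^Tf(x)=\Oh(s^3)$. Hence $\psi(s)=\Oh(s^3)$ and $P_Rf'(x)^Tf(x)=\Oh(s^4)$. As $J^TJ$ is invertible on $R$, the last relation determines $h_2$ and $h_3$ independently of $\mu$. Its $s^2$ term reads
\[
Jh_2=-\tfrac12P_Rf''(x^*)(v,v).
\]
It follows that $f(x)=\frac12as^2v+\Oh(s^3)$ and $\mu\psi(s)=\frac12a^2s^3+\Oh(s^4)$. So Assumption \ref{ass} holds with $q=3$ and $c=a^2/(2\mu)$. Moreover, $h_2=0$ exactly in case (a), and $\|\Lambda\|+\|h_3\|/c=\Oh(\mu)$. Now apply Theorems \ref{thm:main} and \ref{thm:lower}.
\end{proof}

\section{Example: The Chandrasekhar H-Equation}
\label{sec:H}

Theorem \ref{thm:main} also covers iterations that use no Jacobian. Consider the singular case of the discrete H-equation, a benchmark in \cite{TK,DP,Dallas}. With $t_j=(2j-1)/(2n)$, its Picard map is
\[
g(x)_j=\frac1{1-(Sx)_j},\qquad(Sx)_j=\frac1{2n}\sum_{i=1}^n\frac{t_jx_i}{t_i+t_j}.
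\]
Let $x^*$ be a positive fixed point, and let $\bar x$ be the mean of its entries. Averaging $x_j^*=1+x_j^*(Sx^*)_j$ over $j$ gives $\bar x=1+\bar x^2/4$, so $\bar x=2$. The vector with entries $\pi_j=t_jx_j^*$ then satisfies $(S\pi)_j=t_j(1-(Sx^*)_j)=t_j/x_j^*$. It is therefore fixed by $g'(x^*)=\operatorname{diag}(x^*)^2S$.

This matrix has positive entries. It is also the product of a positive diagonal matrix and the positive definite Cauchy matrix $(1/(t_i+t_j))$, so its eigenvalues are real and positive. By the Perron-Frobenius theorem, the eigenvalue $1$ is simple and the others lie in $(0,1)$. Take $v=-\pi/\|\pi\|$, and let $\ell$ be the left eigenvector with $\ell^Tv=1$, whose entries are negative. Since $g''(x^*)(v,v)_j=2(x_j^*)^3(Sv)_j^2>0$, we have $c=-\frac12\ell^Tg''(x^*)(v,v)>0$.

Assumption \ref{ass} thus holds with $q=2$. For every $n$, the safeguarded iteration started in $W_\rho$ has error of exact order $1/k$ for $r<1/2$ and $1/k^2$ for $r=1/2$, and it converges linearly for $r$ in an interval $(1/2,r_0)$.

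\section{Conclusion}

For sublinearly convergent iterations with one neutral direction, the parameter of adaptive $\gamma$-safeguarding has the critical value $1/2$. Below it, AA improves only the constant. At it, AA doubles the exponent. Above it, AA converges linearly with the rate \eqref{eq:rate} under the conditions of Theorem \ref{thm:main}(iii), and these always hold for the chord method near a simple singular root. For LM with small fixed damping, curvature of the valley rules out a logarithmic iteration count.

Some cases remain open. Theorem \ref{thm:lower} is a lower bound over a finite number of steps, and we have proved neither convergence nor an asymptotic rate when $q=3$, $h_2\neq0$, and $r>1/2$. We also have not treated $r\geq r_0$ without the smallness condition in Theorem \ref{thm:main}(iii), or null spaces of dimension greater than one.

\begin{thebibliography}{99}
\bibitem{An} N.~T. An, {\it Secant acceleration of DC iterations}, arXiv:2612.00895, 2026.
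\bibitem{Anderson} D.~G. Anderson, {\it Iterative procedures for nonlinear integral equations}, J. ACM, 12 (1965), pp.~547--560.
\bibitem{ADR} J.-F. Aujol, C.~Dossal, and A.~Rondepierre, {\it Optimal convergence rates for Nesterov acceleration}, SIAM J. Optim., 29 (2019); arXiv:1805.05719.
\bibitem{Bai} Z.~Bai, J.~Zhao, Z.~Zhou, Z.-Q.~J. Xu, and Y.~Zhang, {\it Towards understanding Adam convergence on highly degenerate polynomials}, arXiv:2603.09581, 2026.
\bibitem{Carr} J.~Carr, {\it Applications of Centre Manifold Theory}, Springer, 1981.
\bibitem{Dallas} M.~Dallas, {\it Anderson acceleration for perturbed Newton methods}, arXiv:2508.12513, 2025.
\bibitem{DP} M.~Dallas and S.~Pollock, {\it Newton-Anderson at singular points}, Int. J. Numer. Anal. Model., 20 (2023), pp.~667--692.
\bibitem{DPR} M.~Dallas, S.~Pollock, and L.~G. Rebholz, {\it Analysis of an adaptive safeguarded Newton-Anderson algorithm of depth one with applications to fluid problems}, arXiv:2402.09295, 2024.
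\bibitem{DDJ} D.~Davis, D.~Drusvyatskiy, and L.~Jiang, {\it Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth}, arXiv:2409.19791, 2024.
\bibitem{DK83} D.~W. Decker and C.~T. Kelley, {\it Sublinear convergence of the chord method at singular points}, Numer. Math., 42 (1983), pp.~147--154.
\bibitem{DK85} D.~W. Decker and C.~T. Kelley, {\it Broyden's method for a class of problems having singular Jacobian at the root}, SIAM J. Numer. Anal., 22 (1985), pp.~566--574.
\bibitem{Diez} P.~D\'iez, {\it A note on the convergence of the secant method for simple and multiple roots}, Appl. Math. Lett., 16 (2003), pp.~1211--1215.
\bibitem{EPRX} C.~Evans, S.~Pollock, L.~G. Rebholz, and M.~Xiao, {\it A proof that Anderson acceleration improves the convergence rate in linearly converging fixed-point methods (but not in those converging quadratically)}, SIAM J. Numer. Anal., 58 (2020), pp.~788--810.
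\bibitem{IKS} A.~F. Izmailov, A.~S. Kurennoy, and M.~V. Solodov, {\it Critical solutions of nonlinear equations: local attraction for Newton-type methods}, Math. Program., 167 (2018), pp.~355--379.
\bibitem{JSY} Z.~Jia, Y.~Shehu, and Y.~Yao, {\it Anderson acceleration of the proximal point method: the exact adaptive minimax, a spectral phase transition, and optimal safeguarding}, arXiv:2607.24643, 2026.
\bibitem{QLD} T.~Quartz, J.~Liu, and H.~De~Sterck, {\it On the global convergence of Anderson acceleration}, arXiv:2612.02735, 2026.
\bibitem{RX} L.~G. Rebholz and M.~Xiao, {\it The effect of Anderson acceleration on superlinear and sublinear convergence}, J. Sci. Comput., 96 (2023).
\bibitem{TK} A.~Toth and C.~T. Kelley, {\it Convergence analysis for Anderson acceleration}, SIAM J. Numer. Anal., 53 (2015), pp.~805--819.
\end{thebibliography}

\end{document}
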